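\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{enumerate}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{\normalfont Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\mssenum}{\textsc{MSS}$\cdot$\textsc{Enum}}
\newcommand{\mssanother}{\textsc{MSS}$\cdot$\textsc{AnotherSol}}
\newcommand{\hornenum}{\textsc{Horn-}\mssenum}
\newcommand{\hornanother}{\textsc{Horn-}\mssanother}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfh}{\mathbf{h}}
\DeclareMathOperator{\cl}{cl}
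\DeclareMathOperator{\hd}{head}
\DeclareMathOperator{\bd}{body}

\newcommand{\problembox}[4]{%
\par\addvspace{.5\baselineskip}\noindent
\begin{tabularx}{\textwidth}{@{\hspace{\parindent}} l X}
\multicolumn{2}{@{\hspace{\parindent}}l}{#1}\\
\textbf{Input:} & #2\\
\textbf{#3:} & #4
\end{tabularx}\par\addvspace{.5\baselineskip}}

\title{A note on ETH-tight treewidth bounds\\ for enumerating maximal satisfiable subformulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the maximal satisfiable subformulas of a Horn expression of incidence treewidth $w$ can be listed in time $2^{O(w\log w)}$ times a polynomial in the size of the input and output, and that under the Exponential Time Hypothesis (ETH) this factor cannot be lowered to $2^{o(w\log w)}$.
For arbitrary CNF formulas, the optimal factor under ETH is $2^{2^{\Theta(w)}}$.
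Indeed, deciding whether a list of solutions is incomplete is $\NP$-hard for formulas of size $N$ whose primal graph has a vertex cover of size $O(\log N)$, and which are Horn except for $O(\log N)$ clauses of size two.
\end{abstract}

\section{Introduction}

A set of clauses of a CNF formula $\phi$ is a \emph{maximal satisfiable subformula} (MSS) if it is satisfiable and no further clause of $\phi$ can be added while keeping it so.
There may be exponentially many such sets, and algorithms that list them are therefore measured against both the size $N$ of the formula and the number $s$ of solutions.
An algorithm is \emph{output-polynomial} if it stops within $(N+s)^{O(1)}$ steps, and \emph{incremental-polynomial} if in addition its first $i$ outputs take $(N+i)^{O(1)}$ steps; see~\cite{JYP88,Str19}.

B\'erczi et al.~\cite{BBC21} studied this problem in the language of maximal signatures, and observed that it inherits the hardness of satisfiability.
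Among the classes with easy satisfiability, XOR formulas admit an incremental-polynomial algorithm, due to Creignou et al.~\cite{CDOV25}.
Horn expressions behave differently.
Defrain, Jazeron, and Makino~\cite{DJM26} recently proved that it is $\NP$-complete to decide whether a list of MSS of a Horn expression misses one, which excludes output-polynomial algorithms unless $\mathsf{P}=\NP$.

Their construction contains the whole conflict graph of a $3$-CNF, and one may ask how far the hardness extends to formulas with small separators.
It cannot extend to bounded treewidth: being an MSS is expressible in monadic second-order logic, so the theorems of Bagan~\cite{Bag06} and Courcelle~\cite{Cou09} give a running time $f(w)\cdot(N+s)^{O(1)}$ on formulas of treewidth~$w$.
The question is thus the growth of~$f$.
The usual treatment of one quantifier alternation~\cite{Che04} gives $f(w)=2^{2^{O(w)}}$.
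In the other direction, the reduction of~\cite{DJM26} uses linearly many variables, and hence rules out $f(w)=2^{o(w)}$ under the Exponential Time Hypothesis (ETH)~\cite{IPZ01}.
We are not aware of better bounds, either for Horn expressions or for arbitrary CNFs.
For comparison, satisfiability and model counting need only a factor $2^{O(w)}$~\cite{SS10}.

In this note, we close both gaps under ETH, and the two answers differ.
For Horn expressions, the optimal factor is $2^{\Theta(w\log w)}$ (Corollary~\ref{cor:lower} and Theorem~\ref{thm:algo}).
The algorithm works for incidence treewidth and is incremental, while the lower bound already holds for primal pathwidth.
In particular, the theorem of~\cite{DJM26} cannot be extended to Horn expressions of polylogarithmic treewidth unless $\NP$ has quasi-polynomial time algorithms.
On the other hand, once $O(\log N)$ clauses of the form $(x\vee x')$ are allowed, hardness holds even with a primal vertex cover of size $O(\log N)$ (Theorem~\ref{thm:cnf}).
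The optimal factor for arbitrary CNFs is therefore $2^{2^{\Theta(w)}}$ under ETH.

Several ingredients come from earlier work.
Our first reduction reuses the circular implications of~\cite{DJM26}.
It also lets a variable carry $\log w$ bits through its position in an order, a principle found in the lower bounds for directed feedback vertex set~\cite{BKN18} and for normal logic programs~\cite{Hec22}; the added difficulty here is that every clause may be deleted, while negative instances must keep few solutions.
Double-exponential lower bounds in treewidth are known for $\exists\forall$-satisfiability~\cite{LM17}, and for some graph problems in $\NP$ by Foucaud et al.~\cite{FGK24}, from whom our second reduction borrows the use of an antichain to address many objects through a small separator.
Finally, our algorithm completes a family of solutions by a local rule, in the spirit of Lucchesi and Osborn~\cite{LO78}.
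Its main new step is Lemma~\ref{lem:generate}, which shows that, in any Horn expression, this rule generates all the MSS from those whose maximality is witnessed by one clause per variable.

\section{Preliminaries}

We view a CNF $\phi$ as a set of non-empty, non-tautological clauses on a variable set $V$, and write $N$ for its total length.
A set $M\subseteq\phi$ is a \emph{correction set} if $\phi\setminus M$ is satisfiable, that is, if $M$ contains all the clauses falsified by some assignment.
The MSS are the complements of the minimal correction sets.

A \emph{Horn clause} $c$ has at most one positive literal, and is written $\bd(c)\to\hd(c)$.
Here $\bd(c)$ is the set of its negated variables, and $\hd(c)$ is its positive variable, or the symbol $\bot$ if there is none.
For a set $S$ of Horn clauses and $Y\subseteq V\cup\{\bot\}$, we denote by $\cl_S(Y)$ the result of \emph{forward chaining} from $Y$: as long as possible, add the head of a clause of $S$ whose body has been obtained.
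The set $S$ is satisfiable if and only if $\bot\notin\cl_S(\emptyset)$, and in that case the assignment whose true variables are $\cl_S(\emptyset)$ satisfies it.
We call $S$ \emph{single-head} if its clauses have pairwise distinct heads, $\bot$ included.
Since forward chaining needs only one clause per head, every unsatisfiable Horn expression has an unsatisfiable single-head subset.

The \emph{primal graph} of $\phi$ has vertex set $V$, two variables being adjacent if they share a clause.
The \emph{incidence graph} has vertex set $V\cup\phi$, and joins each clause to its variables.
The incidence treewidth is at most the primal pathwidth plus one, and the primal pathwidth is at most the primal vertex cover number.
We refer to~\cite{CFK15} for tree and path decompositions.
Given a graph of treewidth $w$, a decomposition of width at most $2w+1$ can be computed in time $2^{O(w)}$ times a polynomial~\cite{Kor21}.
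We always take it \emph{nice}: the root and leaf bags are empty, and each step introduces a vertex, introduces an edge, forgets a vertex, or joins two equal bags.

We study the following problems, whose restrictions to Horn expressions are called \hornenum{} and \hornanother{} in~\cite{DJM26}.

\problembox{\mssenum}{a CNF $\phi$.}{Output}{every MSS of $\phi$, once.}

\problembox{\mssanother}{a CNF $\phi$ and a family $\cS$ of MSS of $\phi$.}{Question}{does $\phi$ have an MSS outside $\cS$?}

ETH implies that $3$-SAT on $n$ variables cannot be solved in time $2^{o(n)}$~\cite{IPZ01}.
In the $k\times k$ \textsc{Clique} problem, one is given a graph on $[k]\times[k]$, and asks for a clique with one vertex in each row $\{i\}\times[k]$.
Lokshtanov, Marx, and Saurabh~\cite{LMS18} proved that under ETH this problem cannot be solved in time $2^{o(k\log k)}$.
As usual, running time bounds are taken to be non-decreasing and time-constructible.

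\section{The lower bounds}

\begin{theorem}\label{thm:horn}
Under ETH, \hornanother{} cannot be solved in time $2^{o(w\log w)}\cdot(N+|\cS|)^{O(1)}$, where $w$ is the primal pathwidth of the formula.
\end{theorem}

\begin{proof}
We reduce from $k\times k$ \textsc{Clique}.
Let $q$ be the number of non-edges between distinct rows of the input graph.
We may assume $k\geq2$ and $q\geq1$.

We first rewrite the instance as a system on $m:=kq$ unknowns $h_1,\dots,h_m\in[k]$.
A \emph{comparison} is a tuple $e=(i,j,\alpha,\beta)$ with $1\leq i<j\leq m$ and $\alpha,\beta\colon[k]\to[k]$.
It \emph{ends} at $j$, and it \emph{holds} if $\alpha(h_i)\leq\beta(h_j)$.
The system consists of the following comparisons.
\begin{itemize}
\item For each $j>k$, two comparisons on $(j-k,j)$, one with $\alpha(d)=\beta(d)=d$ and one with $\alpha(d)=\beta(d)=k+1-d$. Together they say that $h_{j-k}=h_j$.
\item For the $r$th non-edge $\{(i,d),(j,d')\}$, where $i<j$, one comparison on $((r-1)k+i,\,(r-1)k+j)$. Its map $\alpha$ is $2$ at $d$ and $1$ elsewhere, and its map $\beta$ is $1$ at $d'$ and $2$ elsewhere. It fails exactly on the pair of values $(d,d')$.
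\end{itemize}
The system has a solution if and only if the desired clique exists.
Moreover, at most three comparisons end at each index, and every comparison has $j-i\leq k$.

We now describe the variables of the Horn expression.
For each $j\in[m]$ there is a set $V_j:=\{u_{j,d}:d\in[k]\}$, where $u_{j,d}$ being \emph{false} stands for $h_j=d$; we put $V_0:=V_m$.
For each comparison $e$ there are variables $s_e$ and $g_{a,e}$, $a\in[k]$.
Finally, there are \emph{tokens} $p_{a,j}$ for $a\in[k+1]$ and $j\in[m]$, ordered lexicographically by $(a,j)$.
Let $P_{a,j}$ be the singleton formed by the predecessor of $p_{a,j}$, with $P_{1,1}:=\emptyset$, and let $z:=p_{k,m}$.
Put
\[
W_{a,j}:=\{g_{a,e}: e\text{ ends at }j\}\quad\text{for }a\in[k],\qquad W_{k+1,j}:=V_j .
\]
The formula $\phi$ consists of the three families
\begin{align*}
A&:=\big\{(u_{j,d}) : j\in[m],\ d\in[k]\big\},\\
B&:=\big\{P_{a,j}\cup W_{a,j}\to p_{a,j} : a\in[k+1],\ j\in[m]\big\}\cup\big\{(\overline{p_{k+1,m}})\big\},\\
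C&:=\big\{\{z\}\cup V_{j-1}\to u_{j,d} : j\in[m],\ d\in[k]\big\},
\end{align*}
together with, for every comparison $e=(i,j,\alpha,\beta)$ and every $a\in[k]$, the clauses
\begin{align*}
D_{a,e}&:=\ \{p_{a,i}\}\cup\{u_{i,d}:\alpha(d)>a\}\to s_e,\\
E_{a,e}&:=\ \{s_e\}\to g_{a,e},\\
F_{a,e}&:=\ \{u_{j,d}:\beta(d)\leq a\}\to g_{a,e}.
\end{align*}
Informally, forward chaining sweeps through the indices $1,\dots,m$ in rounds $a=1,2,\dots$
The variable $s_e$ becomes available in round $\alpha(h_i)$ and is first needed in round $\beta(h_j)$.
A single variable thus compares two numbers of $[k]$.

\begin{claim}\label{claim:width}
The primal pathwidth of $\phi$ is at most $12k+5$.
\end{claim}

\begin{claimproof}
For $j\in[m]$, let the $j$th bag consist of $V_{j-1}\cup V_j\cup V_m$, of the tokens whose second index is $j-1$, $j$ or $m$, of the variables $g_{a,e}$ such that $e$ ends at $j$, and of the variables $s_e$ such that $e=(i',j',\alpha,\beta)$ with $i'\leq j\leq j'$.
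Each variable lies in consecutive bags, and each clause has all its variables in one bag.
The four groups have size at most $3k$, $3(k+1)$, $3k$ and $3(k+1)$.
\end{claimproof}

Let $\cK_1$ be the family of singletons of $B$.
Let $\cK_2$ be the family of pairs formed by a clause of $A$ and the clause of $C$ with the same head.
Let $\cK_3$ contain, for every comparison $e=(i,j,\alpha,\beta)$ and every $a\in[k]$, all the sets $X\cup Y$ such that
\begin{itemize}
\item $X=\{F_{a,e}\}$, or $X=\{(u_{j,d})\}$ for some $d$ with $\beta(d)\leq a$; and
\item $Y=\{E_{a,e}\}$, or $Y=\{D_{b,e}:1\leq b\leq a\}$, or $Y=\{(u_{i,d})\}\cup\{D_{b,e}:\alpha(d)\leq b\leq a\}$ for some $d\in[k]$.
\end{itemize}
We put $\cK:=\cK_1\cup\cK_2\cup\cK_3$, a family of size $k^{O(1)}$.
For $\bfh\in[k]^m$, we also put $M_\bfh:=\{(u_{j,h_j}):j\in[m]\}$.

\begin{claim}\label{claim:corrections}
A subset of $\phi$ is a correction set if and only if it contains a member of $\cK$ or a set $M_\bfh$.
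\end{claim}

\begin{claimproof}
We first check that the listed sets are correction sets.
Tokens can only be derived in their order, and $\bot$ can only be derived from the last one.
This settles $\cK_1$.
Removing a member of $\cK_2$ leaves some $u_{j,d}$ with no clause to derive it, so $p_{k+1,j}$ is not derived.

Let $X\cup Y\in\cK_3$ be defined from $e=(i,j,\alpha,\beta)$ and $a$.
Suppose that forward chaining in $\phi\setminus(X\cup Y)$ derives $p_{a,j}$, and consider the moment just before it does.
At that moment $g_{a,e}$ has been derived, but neither $z$ nor any token $p_{b,i}$ with $b>a$ has.
In particular no clause of $C$ has been used, so a variable whose clause in $A$ was removed has not been derived.
By the choice of $X$, the clause $F_{a,e}$ has not been used.
Hence $E_{a,e}$ has been used, after some $D_{b,e}$ with $b\leq a$.
This excludes the first two forms of $Y$.
It also excludes the third, for which $D_{b,e}$ is either removed or has $u_{i,d}$ in its body.
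Thus $p_{a,j}$ is not derived, and $X\cup Y$ is a correction set.

As for $M_\bfh$, set $u_{j,h_j}$ and $p_{k+1,j}$ to false for all $j\in[m]$, and every other variable to true.
This assignment falsifies exactly the clauses of $M_\bfh$.

Conversely, let $M$ be a correction set that contains no member of $\cK_1\cup\cK_2$, and let $T:=\cl_{\phi\setminus M}(\emptyset)$.
As $M$ is disjoint from $B$, the last token is not in $T$.
Let $p_{a,j}$ be the first token outside $T$.
Then $W_{a,j}\not\subseteq T$.

Suppose that $a\leq k$, so that $g_{a,e}\notin T$ for some $e=(i,j,\alpha,\beta)$.
Either $F_{a,e}\in M$, or a variable of its body is outside $T$ and has its unit clause in $M$.
This gives a set $X\subseteq M$ of the required form.
If $M$ contains neither of the first two forms of $Y$, then $s_e\notin T$, and there is a largest $b\leq a$ with $D_{b,e}\notin M$.
The token $p_{b,i}$ precedes $p_{a,j}$, so it is in $T$.
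Hence $u_{i,d}\notin T$ for some $d$ with $\alpha(d)>b$.
Then $(u_{i,d})\in M$, and by the choice of $b$ the set $M$ contains the third form of $Y$.
So $M$ contains a member of $\cK_3$.

Suppose now that $a=k+1$.
Then $z\in T$ and $V_j\not\subseteq T$.
A variable of $V_j\setminus T$ has its unit clause in $M$, and therefore its clause of $C$ outside $M$.
This forces $V_{j-1}\not\subseteq T$.
Going around the cycle, we find a variable outside $T$ in each of $V_1,\dots,V_m$, so $M$ contains some $M_\bfh$.
\end{claimproof}

The members of $\cK$ that are contained in $A$ are exactly the pairs $\{(u_{i,d}),(u_{j,d'})\}$ such that $\beta(d')\leq a<\alpha(d)$ for some comparison $(i,j,\alpha,\beta)$ and some $a\in[k]$.
Hence $M_\bfh$ contains a member of $\cK$ if and only if some comparison fails for $\bfh$.

Let $\cS$ consist of those sets $\phi\setminus K$, $K\in\cK$, that are MSS of $\phi$.
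It can be computed in time $k^{O(1)}$ by forward chaining.
If the system has no solution, then by Claim~\ref{claim:corrections} every minimal correction set belongs to $\cK$, so $\cS$ contains all the MSS.
If $\bfh$ is a solution, then a minimal correction set inside $M_\bfh$ is not in $\cK$, and its complement is an MSS outside $\cS$.
By Claim~\ref{claim:width}, an algorithm as in the statement would thus solve $k\times k$ \textsc{Clique} in time $2^{o(k\log k)}$.
\end{proof}

With a few clauses that are not Horn, a much smaller separator suffices.

\begin{theorem}\label{thm:cnf}
\mssanother{} is $\NP$-hard for formulas whose primal graph has a vertex cover of size $O(\log N)$, and whose clauses are Horn except for $O(\log N)$ positive clauses of size two.
Under ETH, it cannot be solved on these formulas in time $2^{2^{o(w)}}\cdot(N+|\cS|)^{O(1)}$, where $w$ is the primal vertex cover number.
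\end{theorem}

\begin{proof}
Let $\psi$ be a $3$-CNF with $n\geq3$ variables and distinct clauses $C_1,\dots,C_m$, each on three distinct variables.
After eliminating pure literals, we may assume that each variable occurs with both signs.
Let $p:=2\lceil\log_2m\rceil$.
Since $\binom{p}{p/2}\geq2^{p/2}\geq m$, we can fix distinct subsets $Q_1,\dots,Q_m$ of $[p]$ of size $p/2$.
We call these sets, as well as $[p]$, \emph{admissible}.

The formula $\phi$ uses the variables of $\psi$, a variable $z$, and \emph{selectors} $x_i,x'_i$ for $i\in[p]$.
For $I\subseteq[p]$, let $X_I:=\{x_i:i\in I\}\cup\{x'_i:i\notin I\}$.
The \emph{control clauses} of $\phi$ are
\[
(x_i\vee x'_i)\ \text{ for }i\in[p],\qquad
X_I\to z\ \text{ for admissible }I,\qquad
X_I\to\bot\ \text{ for all other }I.
\]
Its remaining clauses are, for every $j\in[m]$ and every literal $\ell$ of $C_j$,
\[
P_{j,\ell}:=\overline z\vee\bigvee_{i\in Q_j}\overline{x_i}\vee\ell
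\qquad\text{and}\qquad
R_{j,\ell}:=\overline z\vee\bigvee_{x\in X_{Q_j}}\overline{x}\vee\overline\ell .
\]
We have $m\leq N\leq m^{O(1)}$, and only the $p$ clauses $(x_i\vee x'_i)$ are not Horn.
No clause contains two variables of $\psi$, so $z$ and the selectors form a vertex cover of size $2p+1$.

For an assignment $\bfb$ of the variables of $\psi$ and for $j\in[m]$, define
\begin{align*}
L_{j,\bfb}&:=\{P_{j,\ell}:\ell\in C_j\text{ is false under }\bfb\}\cup\{R_{j,\ell}:\ell\in C_j\text{ is true under }\bfb\},\\
M_\bfb&:=\{P_{j,\ell}: j\in[m],\ \ell\in C_j\text{ is false under }\bfb\}.
\end{align*}
Let $\cK$ consist of the singletons of control clauses and of the $8m$ sets $L_{j,\bfb}$.

\begin{claim}\label{claim:cnf}
A subset of $\phi$ is a correction set if and only if it contains a member of $\cK$ or a set $M_\bfb$.
\end{claim}

\begin{claimproof}
Consider first assignments in which $z$ is false.
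If the true selectors are $X_I$, then only the control clause with body $X_I$ is falsified.
If they are $X_{[p]}\setminus\{x_i\}$, then only $(x_i\vee x'_i)$ is falsified.
Consider next assignments that extend $\bfb$ and in which $z$ is true.
If the true selectors are $X_{Q_j}$, then the falsified clauses form $L_{j,\bfb}$, because $Q_j$ contains no other $Q_{j'}$.
If they are $X_{[p]}$, then the falsified clauses form $M_\bfb$.
So all the listed sets are correction sets.

Conversely, take an assignment that satisfies every control clause, and let $\bfb$ be its restriction to the variables of $\psi$.
Its true selectors contain some $X_I$.
Then $I$ is admissible and $z$ is true.
The assignment falsifies all of $L_{j,\bfb}$ if $I=Q_j$, and all of $M_\bfb$ if $I=[p]$.
\end{claimproof}

The members of $\cK$ are pairwise incomparable and have size at most three, whereas $|M_\bfb|\geq n\geq3$ for every $\bfb$.
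By Claim~\ref{claim:cnf} they are all minimal correction sets, so $\cS:=\{\phi\setminus K:K\in\cK\}$ is a family of MSS.
Moreover, $M_\bfb$ contains a member of $\cK$ if and only if it contains the three clauses $P_{j,\ell}$ for some $j$, that is, if and only if $\bfb$ falsifies $\psi$.
Hence $\phi$ has an MSS outside $\cS$ if and only if $\psi$ is satisfiable.

This proves $\NP$-hardness.
As $m\leq8n^3$, we have $w=O(\log n)$, and the running time in the statement would decide $\psi$ in time $2^{n^{o(1)}}\cdot n^{O(1)}$, contrary to ETH.
\end{proof}

Both bounds pass to enumeration by the standard argument~\cite{Str19}.
Given $\phi$ and $\cS$, run an enumeration algorithm for the time it is allowed when $\phi$ has $|\cS|$ solutions, using the upper bound on $w$ supplied by the reduction.
The family $\cS$ is complete if and only if the algorithm stops in time with $|\cS|$ outputs.

\begin{corollary}\label{cor:lower}
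Assume ETH, and let $s$ be the number of MSS.
Then \hornenum{} cannot be solved in total time $2^{o(w\log w)}\cdot(N+s)^{O(1)}$, where $w$ is the primal pathwidth, and \mssenum{} cannot be solved in total time $2^{2^{o(w)}}\cdot(N+s)^{O(1)}$, where $w$ is the primal vertex cover number.
In particular, both bounds hold for incidence treewidth.
\end{corollary}

\section{The matching algorithms}

Until the end of the proof of Theorem~\ref{thm:algo}, $\phi$ is a Horn expression.
For $T\subseteq V$, let $S_T$ be the set of clauses satisfied by the assignment whose true variables are $T$, and let
\[
H_T:=\{\bot\}\cup\{\hd(c):c\in\phi\setminus S_T\}.
\]
A clause outside $S_T$ has its body inside $T$ and its head outside $T$.
It follows that $S_T$ is an MSS as soon as
\begin{equation}\label{eq:test}
\cl_{S_T}(\emptyset)=T\qquad\text{and}\qquad\bot\in\cl_{S_T}(T\cup\{y\})\ \text{ for every }y\in H_T,
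\end{equation}
since adding a missing clause lets forward chaining derive $T$, then the head of that clause, and then $\bot$.

Condition~\eqref{eq:test} involves one derivation for each $y\in H_T$, and these derivations may be unrelated.
We single out the case in which they all use the same clause for each head.
Call $T\subseteq V$ \emph{primitive} if there is a single-head set $U\subseteq\phi$ such that
\[
\cl_U(\emptyset)=T\qquad\text{and}\qquad\bot\in\cl_U(T\cup\{y\})\ \text{ for every }y\in H_T.
\]
Then $U\subseteq S_T$ and~\eqref{eq:test} holds.

The other solutions will be obtained by the following rule.
A \emph{merge} of two MSS $S_1,S_2$ is a set $(S_1\cap S_2)\cup\{c_1,c_2\}$, where $c_1\in S_1$ and $c_2\in S_2$ are distinct clauses with the same head.
Every single-head subset of a merge lies in $S_1$ or in $S_2$, so merges are satisfiable.
We say that a family $\cS$ \emph{covers} a set of clauses if one of its members contains that set.

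\begin{lemma}\label{lem:generate}
Let $\cS$ be a family of MSS of a Horn expression $\phi$.
If $\cS$ contains $S_T$ for every primitive $T$, and covers every merge of two of its members, then $\cS$ contains every MSS of $\phi$.
\end{lemma}

\begin{proof}
Suppose not, and let $U_0$ be an inclusion-wise minimal satisfiable set that is not covered.
If $U_0$ had distinct clauses $c_1,c_2$ with the same head, there would be $S_1,S_2\in\cS$ containing $U_0\setminus\{c_2\}$ and $U_0\setminus\{c_1\}$ respectively, and $U_0$ would lie in a merge of $S_1$ and $S_2$.
So $U_0$ is single-head.

Among all the satisfiable single-head sets that are not covered, choose $U$ so that $T:=\cl_U(\emptyset)$ is as large as possible.
Let $y\in H_T\setminus\{\bot\}$, and let $c$ be a clause with head $y$ and body inside $T$.
Let $U'$ be obtained from $U$ by removing the clause with head $y$, if any, and adding $c$.
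The set $U'$ is single-head.
The removed clause plays no part in deriving $T$, so $\cl_{U'}(\emptyset)\supseteq T\cup\{y\}$.

Suppose that $U'$ is satisfiable.
By the choice of $U$, it lies in some $S\in\cS$.
Every model of $S$ makes $y$ true, so by maximality $S$ contains every clause with head $y$.
Then $U\subseteq S$, a contradiction.
Hence $\bot\in\cl_{U'}(\emptyset)\subseteq\cl_U(T\cup\{y\})$.

As this holds for every such $y$, and trivially for $y=\bot$, the set $T$ is primitive.
But then $U\subseteq S_T\in\cS$, again a contradiction.
\end{proof}

To find the primitive sets we use dynamic programming over orders.
The technique is standard (see, e.g.,~\cite{DJOO23}), and we state the form that we need.
Fix a constant $r$.
A \emph{labeling} of a digraph gives each vertex and each arc a label in $[r]$, and gives each vertex $r$ rational numbers.
An \emph{arc condition} depends only on the labels of an arc and of its ends, and on the relative order of the $2r$ numbers at its ends.
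A \emph{vertex condition} depends only on the label of a vertex and on its \emph{counts}, which are the numbers of its incoming and outgoing arcs with each label, truncated at two.

\begin{lemma}\label{lem:dp}
Given a digraph whose underlying graph has treewidth $w$, with a condition for each arc and each vertex, one can decide in time $2^{O(w\log w)}$ times a polynomial whether some labeling meets all the conditions.
\end{lemma}

\begin{proof}
We process a nice tree decomposition bottom-up.
At each step, consider the labelings of the part introduced so far that meet the conditions of its arcs and of its forgotten vertices.
The \emph{state} of such a labeling consists of the labels and current counts of the vertices in the bag, and of the relative order, with ties, of their $O(w)$ numbers.
There are $2^{O(w\log w)}$ states, and we compute those that are realized.

The condition of an arc is tested on the state when the arc is introduced, and that of a vertex when it is forgotten.
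When a vertex is introduced, every extension of the order is realizable, because $\mathbb{Q}$ is dense and has no endpoints.
At a join, take two partial labelings with the same labels and the same order on the bag.
Applying a suitable increasing bijection of $\mathbb{Q}$ to all the numbers of one of them makes them agree on the bag, and preserves all conditions.
They can then be glued, and their counts add up.
\end{proof}

\begin{theorem}\label{thm:algo}
On Horn expressions of incidence treewidth $w$, \hornenum{} has an algorithm that, for every $i$, produces $i$ solutions or terminates within time $2^{O(w\log w)}\cdot(N+i)^{O(1)}$.
\end{theorem}

\begin{proof}
Let $\vec I$ be the digraph on $V\cup\{\bot\}\cup\phi$ that has, for each clause $c$, an arc from $\hd(c)$ to $c$ and an arc from $c$ to each variable of $\bd(c)$.
Its underlying graph has treewidth at most $w+1$.

A \emph{certificate} for $T\subseteq V$ consists of sets $R_0,R_1,R_2\subseteq S_T$, a directed path $\Pi$ of $\vec I$, and maps $\rho,\pi,\tau_1,\tau_2,\nu_1,\nu_2$ from the vertices of $\vec I$ to $\mathbb{Q}$, subject to the following conditions.
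\begin{enumerate}[(a)]
\item The heads of the clauses of $R_0$ are exactly the variables of $T$. For $c\in R_0$ we have $\rho(c)=\rho(\hd(c))$, and every $x\in\bd(c)$ satisfies $x\in T$ and $\rho(x)<\rho(c)$.
\item The path $\Pi$ starts at $\bot$, contains $H_T$, and ends in $H_T$. For each of its arcs $(v,v')$, we have $\pi(v)<\pi(v')$ if $v\in H_T$, and $\pi(v)=\pi(v')$ otherwise.
\item For $\lambda\in\{1,2\}$ and $c\in R_\lambda$, each of $\tau_\lambda$ and $\nu_\lambda$ takes the same value at $c$ and at $\hd(c)$. Moreover, every $x\in\bd(c)$ satisfies one of the following:
\begin{itemize}
\item $x\in T$;
\item $x\in H_T$ and $\pi(x)=\nu_\lambda(c)$;
\item $x$ is the head of a clause of $R_\lambda$, $\nu_\lambda(x)=\nu_\lambda(c)$, and $\tau_\lambda(x)<\tau_\lambda(c)$.
\end{itemize}
\item For every arc $(y,c)$ of $\Pi$ with $y\in H_T$, there is $\lambda\in\{1,2\}$ such that $c\in R_\lambda$ and $\nu_\lambda(c)=\pi(c)$.
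\end{enumerate}
Informally, $\pi$ gives distinct names to the elements of $H_T$, and $\nu_\lambda$ tells from which of them a variable is derived.

\begin{claim}\label{claim:sound}
If $T$ has a certificate, then it satisfies~\eqref{eq:test}.
\end{claim}

\begin{claimproof}
Induction on $\rho$ in~(a) gives $T\subseteq\cl_{S_T}(\emptyset)$, and equality holds because $T$ defines a model of $S_T$.
Let $y_0=\bot,y_1,\dots,y_t$ be the elements of $H_T$ in their order along $\Pi$.
By~(b) we have $\pi(y_0)<\dots<\pi(y_t)$.
Fix $i\in[t]$, and note that $y_i$ is the only element of $H_T$ at which $\pi$ takes the value $\pi(y_i)$.
Induction on $\tau_\lambda$ in~(c) then shows that every $c\in R_\lambda$ with $\nu_\lambda(c)=\pi(y_i)$ has its head in $\cl_{S_T}(T\cup\{y_i\})$.
The clause $c$ that follows $y_{i-1}$ on $\Pi$ has $\pi(c)=\pi(y_i)$, so by~(d) this applies to it.
Thus $y_{i-1}\in\cl_{S_T}(T\cup\{y_i\})$ for all $i\in[t]$, and~\eqref{eq:test} follows.
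\end{claimproof}

\begin{claim}\label{claim:complete}
Every primitive set has a certificate.
\end{claim}

\begin{claimproof}
Let $U$ witness that $T$ is primitive, and write $c_x$ for the clause of $U$ with head $x$, when it exists.
For~(a), take $R_0:=\{c_x:x\in T\}$, and let $\rho(x)=\rho(c_x)$ be the time at which forward chaining in $U$ derives $x$.

Define a digraph $G$ on $(V\cup\{\bot\})\setminus T$ as follows.
If $c_x$ exists, then $x$ has an arc to each variable of $\bd(c_x)\setminus T$; this set is not empty, since $x\notin\cl_U(\emptyset)$.
Otherwise $x$ has a loop.
Every vertex thus has an outgoing arc, and
\begin{equation}\label{eq:walk}
\text{every infinite walk of $G$ from $\bot$ visits every $y\in H_T$.}
\end{equation}
Indeed, if a walk avoids $y$, then none of its vertices can be the first of them to be derived by $U$ from $T\cup\{y\}$, and so $\bot\notin\cl_U(T\cup\{y\})$.

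Follow arcs from $\bot$ until a vertex repeats.
This gives a path $Q$ starting at $\bot$, and an arc from the last vertex of $Q$ to some vertex $v^*$ of $Q$.
By~\eqref{eq:walk}, $Q$ contains $H_T$.
Let $y_0=\bot,y_1,\dots,y_t$ be the elements of $H_T$ in their order along $Q$.
We obtain $\Pi$ from the part of $Q$ between $y_0$ and $y_t$ by inserting $c_x$ after each vertex $x\neq y_t$.
Put $\pi(\bot):=0$, and let $\pi$ be $i$ on the vertices of $\Pi$ that come after $y_{i-1}$, up to and including $y_i$.
Then~(b) holds.

For $i\in[t]$, let $Z_i$ be the set of vertices reachable from $y_{i-1}$ in $G-y_i$.
By~\eqref{eq:walk}, $G[Z_i]$ has no directed cycle and no loop.
Hence $c_x$ exists for each $x\in Z_i$, and its body lies in $T\cup Z_i\cup\{y_i\}$.
We show that all the sets $Z_i$ but at most one are pairwise disjoint.

Call $i$ \emph{exceptional} if $Z_i$ contains some $y_j$ with $j\neq i-1$.
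In that case $j>i$, since otherwise the part of $Q$ from $y_j$ to $y_{i-1}$ would close a cycle in $G[Z_i]$.
Hence $Z_i$ contains the last vertex of $Q$.
If $v^*$ came after $y_i$ on $Q$, then the end of $Q$ from $v^*$ on would form a cycle in $G[Z_i]$.
If $v^*$ were $y_{i-1}$ or came before it, then $G[Z_i]$ would have a cycle through $y_{i-1}$.
So $v^*$ comes after $y_{i-1}$ but not after $y_i$.
This determines $i$, and there is at most one exceptional index.

Now let $i\neq j$ be non-exceptional, and suppose that $x\in Z_i\cap Z_j$.
An infinite walk from $x$ must leave $Z_i$, and first does so at $y_i$.
Likewise it first leaves $Z_j$ at $y_j$.
By symmetry, assume that it reaches $y_i$ before $y_j$.
Then $y_i\in Z_j$, and so $y_i=y_{j-1}$.
Thus $x$ and $y_{j-1}$ are reachable from each other in $G[Z_j]$.
They are distinct, as $x\in Z_i$ and $y_i\notin Z_i$.
This contradicts the acyclicity of $G[Z_j]$.

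For each $i\in[t]$, let $\lambda:=2$ if $i$ is exceptional, and $\lambda:=1$ otherwise.
For each $x\in Z_i$, put $c_x$ in $R_\lambda$, set $\nu_\lambda(x)=\nu_\lambda(c_x):=i$, and let $\tau_\lambda(x)=\tau_\lambda(c_x)$ be the length of a longest path of $G[Z_i]$ starting at $x$.
By the disjointness just proved, no value is defined twice.
Values not specified so far are arbitrary.
Conditions~(c) and~(d) hold by construction.
\end{claimproof}

\begin{claim}\label{claim:list}
The sets that have a certificate can be listed with delay $2^{O(w\log w)}\cdot N^{O(1)}$.
\end{claim}

\begin{claimproof}
We express $T$ and its certificate as a labeling of $\vec I$.
The label of a vertex records whether it belongs to each of $T$, $S_T$, $H_T$, $R_0$, $R_1$, $R_2$ and $\Pi$, and whether it is the head of a clause in each of $R_0,R_1,R_2$.
The label of an arc records whether it belongs to $\Pi$, and repeats the labels of its two ends.
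The definitions of $S_T$, of $H_T$, and of the sets of heads are then vertex conditions.

To make $\Pi$ a path starting at $\bot$, we require that it contain $\bot$ and the ends of its arcs, that each of its other vertices have exactly one incoming arc in $\Pi$, that each vertex have at most one outgoing arc in $\Pi$, and that one further number increase strictly along its arcs.
All that remains of (a)--(d) consists of arc and vertex conditions.

Forcing a variable to be in $T$, or outside $T$, is a vertex condition too.
By Lemma~\ref{lem:dp} we can thus test whether a partial choice of $T$ extends to a set with a certificate.
We branch on the variables one by one, and enter only the branches that pass this test.
\end{claimproof}

The algorithm has two phases, and stores its outputs in a family $\cS$.
In the first phase, it outputs $S_T$ for each set $T$ listed by Claim~\ref{claim:list}.
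By Claim~\ref{claim:sound} these sets are MSS, and they are distinct since $T=\cl_{S_T}(\emptyset)$.
In the second phase, as long as some merge of two members of $\cS$ is not covered, it extends that merge greedily to an MSS, which is necessarily new, and outputs it.
There are at most $|\cS|^2N^2$ merges, so each such step takes time $(N+|\cS|)^{O(1)}$.
When the algorithm stops, Claim~\ref{claim:complete} and Lemma~\ref{lem:generate} show that it has produced every MSS.
\end{proof}

The second bound of Corollary~\ref{cor:lower} is met by the routine subset construction, as in~\cite{Che04}.
We include it for completeness.

\begin{proposition}\label{prop:cnf}
On CNFs of incidence treewidth $w$, \mssenum{} can be solved with delay $2^{2^{O(w)}}\cdot N^{O(1)}$.
\end{proposition}

\begin{proof}
Fix a nice tree decomposition of the incidence graph, and first fix $S\subseteq\phi$.
At each step, consider the assignments of the variables introduced so far that satisfy every forgotten clause of $S$.
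Record for each of them its restriction to the bag, the clauses of the bag that it satisfies through the edges introduced so far, and a bit equal to $1$ if it satisfies a forgotten clause outside $S$.
Call the set of these records the \emph{table} of $S$.
There are $2^{2^{O(w)}}$ possible tables.
The table at a step is computed from those of its children and, when a clause is forgotten, from whether this clause is in $S$.
The set $S$ is an MSS if and only if the table at the root consists only of the record with bit $0$.

Now let $S$ vary among the sets that contain some prescribed clauses and avoid some others.
Since each clause is forgotten exactly once, we can compute bottom-up all the tables that arise, and so decide whether some MSS respects the prescription.
Branching on the clauses gives the stated delay.
\end{proof}

We close with two consequences of Theorem~\ref{thm:algo}.
First, \hornenum{} is solvable in incremental-polynomial time when the incidence treewidth is $O(\log N/\log\log N)$.
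Second, stopping the algorithm after $|\cS|+1$ outputs solves \hornanother{} in time $2^{O(w\log w)}\cdot(N+|\cS|)^{O(1)}$, which is quasi-polynomial when $w$ is polylogarithmic in $N$.
The clauses that are not Horn therefore cannot be removed from Theorem~\ref{thm:cnf}, unless every problem in $\NP$ can be solved in quasi-polynomial time.

\end{document}
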